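# Switching Stepsize Strategies for SQP: a Counterexample, and a Short Convergence Proof for an Amended Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tzallas-Regas and Rustem stated a global convergence theorem for an SQP method that switches among three merit functions. We show that the theorem is false as stated. On a convex problem satisfying all its hypotheses, the method can generate bounded iterates with no Kuhn-Tucker accumulation point. Its line search can also fail to terminate. We therefore amend the line search in two places and keep the subproblem, merit functions, switching rules and penalty updates. For the amended method, both conclusions of the theorem follow from two short lemmas. We assume twice continuously differentiable data, bounded and uniformly positive definite Hessian approximations, and feasible subproblems with independent binding normals, also at limit points. If the iterates are bounded, the search directions are square summable and every accumulation point is a Kuhn-Tucker point.

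**Keywords:** Nonlinear Programming, SQP, Global Convergence, Merit Functions, Counterexample

## 1 Introduction

Given $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$, the problem to be solved is

$$\text{minimize } f(x)\quad\text{subject to } g(x)\le 0, \tag{ICP}$$

with Lagrangian $\mathcal L(x,\mu)=f(x)+\langle\mu,g(x)\rangle$.

The Sequential Quadratic Programming (SQP) method of Tzallas-Regas and Rustem [1] selects one of three merit functions at each iteration: an $l_\infty$ penalty, an $l_2$ penalty, or the squared KKT residual. As a safeguard, every step must also lower the $l_2$ penalty. Their main result, [1, Theorem 5.2], makes two assertions. First, unless the method stops at a Kuhn-Tucker point, some subsequence of the iterates has only Kuhn-Tucker accumulation points. Second, under strict complementarity the multipliers predict the active constraints. The argument uses eleven lemmas, two corollaries, an auxiliary theorem and results of Rustem [2, 3]. We know of no other proof.

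Our aim was a simpler proof of this theorem. **No proof of the statement as printed is possible, because it is false** (Example 4.1). We prove its conclusions after two amendments to the line search (Theorem 5.1). For the unamended method, we prove them for bounded runs in which the penalty parameter is eventually constant and the $l_2$ strategy is selected infinitely often (Proposition 5.1).

The simplification comes from the function used to monitor progress. In [1] this is the $l_2$ penalty, whose descent must be checked against every branch of the penalty update. We use an $l_\infty$ penalty with a weight of its own. Every SQP direction is a descent direction for it, whichever strategy is active. It then remains only to show that the active strategy does not force tiny steps. No property of the KKT residual is needed, and no convergence result is imported.

The ingredients are classical. The $l_\infty$ descent estimate and the resulting telescoping argument come from the linearization method of Pshenichnyi and Danilin [4]; see also Han [5] and Bertsekas [6]. Bounding multipliers with a Slater point is a standard device of convex programming. The optional summable tolerance in our safeguard follows Li and Fukushima [7], and relaxed merit tests appear in recent work of Oztoprak and Byrd [8] and Fukasawa [9]. Chamberlain [10] gave earlier examples of SQP methods cycling between two points. Our contribution is the counterexamples, the amendment and its proof.

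Sections 2 and 3 recall the subproblem and the three strategies. Section 4 gives the algorithm, the counterexamples and the amendment. Section 5 contains the convergence proof.

Subscripts count iterations and superscripts denote components. The norm $\|\cdot\|$ is Euclidean, $[\cdot]^+$ is the componentwise positive part, and the columns of $\nabla g$ are the vectors $\nabla g^i$. Numbered references to [1] are to the preprint of September 13, 2010, which is the version we examined.

## 2 Algorithmic Framework

At $x_k$, with a symmetric matrix $B_k$, the direction $d_k$ solves

$$\text{minimize } Q_k(d)=\langle d,\nabla f(x_k)\rangle+\tfrac12\langle d,B_kd\rangle\quad\text{subject to } g(x_k)+\nabla g(x_k)^Td\le0. \tag{QPS}$$

Together with its multiplier $\mu_{k+1}\ge0$, it satisfies

$$\nabla f(x_k)+B_kd_k+\nabla g(x_k)\mu_{k+1}=0, \tag{1a}$$

$$g(x_k)+\nabla g(x_k)^Td_k\le0, \tag{1b}$$

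$$\mu_{k+1}^i\big(g^i(x_k)+\langle d_k,\nabla g^i(x_k)\rangle\big)=0,\qquad i=1,\dots,m. \tag{1c}$$

When $d_k=0$, these are the Kuhn-Tucker conditions of (ICP).

We keep the labels of [1] for the assumptions.

- **(A1)** $f$ and $g$ are of class $C^2$.
- **(A3)** (QPS) is feasible.
- **(A4)** The constraints binding at the solution of (QPS) have linearly independent normals.
- **(B1)** $\beta_1\|d\|^2\le\langle d,B_kd\rangle\le\beta_2\|d\|^2$ for all $d$ and $k$, where $\beta_1>0$.

Assumption A2 of [1], global Lipschitz continuity of the $\nabla g^i$, is not needed. Assumption A5, strict complementarity for (ICP), enters only in the last sentence of Theorem 5.1.

The points at which A3 and A4 should hold are not specified in [1], where A4 is used to bound the multipliers. We require them at the pairs $(x_k,B_k)$ and at their accumulation points. Requiring them only at the iterates would not suffice for any line search. For example, take $f=-x$, $g=x^2$, $B_k=1$ and $x_0=1$. Then $d_k=-x_k/2$, and any stepsizes in $(0,1]$ keep $x_k$ in $(0,1]$, where A3 and A4 hold. Yet this problem has no Kuhn-Tucker point.

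Put

$$q_k=\langle d_k,B_kd_k\rangle,\qquad w_k=\langle d_k,\nabla f(x_k)\rangle+q_k,$$

$$v_k=\|[g(x_k)]^+\|,\qquad P(x)=\|[g(x)]^+\|_\infty .$$

Multiplying (1a) by $d_k$ and using (1c) gives

$$w_k=\langle\mu_{k+1},g(x_k)\rangle\le\|\mu_{k+1}\|_1P(x_k). \tag{2}$$

## 3 Stepsize Strategies

Strategy $t\in\{1,2,3\}$ of [1] subjects a trial stepsize $\alpha$ to the Armijo test

$$\Delta_t(\alpha)\le-\alpha c_t\phi_t,\qquad c_t\in(0,1), \tag{3}$$

where $\Delta_t(\alpha)$ is the change in the merit function $\Phi_t$. The penalty parameter used at iteration $k$ is $\sigma_{k+1}>0$.

### 3.1 The $l_\infty$ Merit Function

Here $\Phi_1(x;\sigma)=f(x)+\sigma P(x)$, and

$$\Delta_1(\alpha)=\Phi_1(x_k+\alpha d_k;\sigma_{k+1})-\Phi_1(x_k;\sigma_{k+1}),\qquad \phi_1=\sigma_{k+1}P(x_k)-w_k .$$

Section 3.1 of [1] prints a plus sign in $\phi_1$. We use the minus sign, as do the proofs of Lemmas 5.1 and 5.3 there.

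### 3.2 The $l_2$ Merit Function

This function involves an auxiliary vector $\pi\ge0$:

$$\Phi_2(x,\pi;\sigma)=f(x)+\frac1{2\sigma}\big\|[\sigma g(x)+\pi]^+\big\|^2 .$$

To *reset $\pi$ at $x$* means to replace $\pi^i$ by $-\sigma g^i(x)$ whenever $g^i(x)\le0$. A reset preserves $\pi\ge0$. It cannot increase $\Phi_2(x,\pi;\sigma)$, since it makes some squares zero and leaves the others unchanged.

With $\sigma=\sigma_{k+1}$, let $\pi_k'$ be $\pi_k$ reset at $x_k$, and let $\pi_k(\alpha)$ be $\pi_k'$ reset at $x_k+\alpha d_k$. Then

$$\Delta_2(\alpha)=\Phi_2(x_k+\alpha d_k,\pi_k(\alpha);\sigma)-\Phi_2(x_k,\pi_k';\sigma),\qquad \phi_2=-\langle d_k,\nabla_x\Phi_2(x_k,\pi_k';\sigma)\rangle .$$

### 3.3 The Squared KKT Residual

Let $\lambda_k$ be the current multiplier estimate. We distinguish it from the multiplier $\mu_k$ of (QPS) because this strategy damps the multiplier step. For $z=(x,\lambda)$ put

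$$E(z)=\big(\nabla_x\mathcal L(x,\lambda),\lambda^1g^1(x),\dots,\lambda^mg^m(x)\big),\qquad\Phi_3(z)=\tfrac12\|E(z)\|^2 .$$

With $z_k=(x_k,\lambda_k)$ and $\delta z_k=(d_k,\mu_{k+1}-\lambda_k)$, the test uses

$$\Delta_3(\alpha)=\Phi_3(z_k+\alpha\,\delta z_k)-\Phi_3(z_k),\qquad\phi_3=-\langle\delta z_k,J_kE(z_k)\rangle,$$

where

$$J_k=\begin{pmatrix}B_k&\nabla g(x_k)\\ \operatorname{diag}(\lambda_k)\nabla g(x_k)^T&\operatorname{diag}(g(x_k))\end{pmatrix}.$$

## 4 Algorithm Formulation

### 4.1 The Original Algorithm

**Algorithm 1** (from [1]). Choose $x_0$, $B_0$, $\lambda_0$, parameters $\sigma_0,\delta>0$ and $\epsilon_d,\epsilon_g,\theta\in(0,1)$. Set $\pi_0=[-\sigma_0g(x_0)]^+$ and $\kappa=\max\{1.1,\sqrt{m/\epsilon_g}\}$. For $k=0,1,\dots$:

1. Solve (QPS). Stop if $d_k=0$.
2. Apply the first case that holds.
   - (a) If $w_k\le0$, set $t=2$ and $\sigma_{k+1}=\sigma_k$.
   - (b) If $\|d_k\|>\epsilon_d$, set $t=1$ and $\sigma_{k+1}=\kappa\|\mu_{k+1}\|_1$.
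   - (c) If $v_k^2\le\epsilon_g$, set $t=3$ and $\sigma_{k+1}=\sigma_k$.
   - (d) Otherwise set $t=2$ and $r_k=(w_k-\langle[g(x_k)]^+,\pi_k\rangle)/v_k^2$. Take $\sigma_{k+1}=\sigma_k$ if $\sigma_k\ge r_k$, and $\sigma_{k+1}=\max\{r_k,\sigma_k+\delta\}$ if not.
3. Let $\alpha_k$ be the first acceptable number among $1,\theta,\theta^2,\dots$.
4. Set $x_{k+1}=x_k+\alpha_kd_k$ and $\pi_{k+1}=\pi_k(\alpha_k)$. Update $B_k$ and $\lambda_k$.

The **original line search** [1, (25a)–(25b)] accepts $\alpha$ if it satisfies (3) and the safeguard

$$\Delta_2(\alpha)<0. \tag{4}$$

### 4.2 Two Counterexamples

**Example 4.1 (Theorem 5.2 of [1] is false).** Write $x=(u,y)$ and take

$$f=u^2-y,\qquad g=y^2-1 .$$

This convex problem has the single Kuhn-Tucker point $(0,1)$, with multiplier $1/2$. Assumptions A1, A2 and A5 hold. So do A3 and A4, at every point: the linearized constraint has a nonzero normal if $y\ne0$, and reads $-1\le0$ if $y=0$.

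Choose $y_0>1$ with $y_0^2-1\le1-c_1$, and let $y_{k+1}=(y_k+1/y_k)/2$. Then $y_k$ decreases strictly to $1$. Put $s_k=\sqrt{y_k}$, $g_k=y_k^2-1>0$ and

$$x_k=\big((-1)^ks_k,\;y_k\big),\qquad B_k=\operatorname{diag}\Big(\frac{2s_k}{s_k+s_{k+1}},\;\frac{2y_k}{y_k+1}\Big).$$

The diagonal entries lie in $[1,2]$, so B1 holds. We check that this is a run of the original algorithm.

Substitution shows that (1a)–(1c) hold with

$$d_k=x_{k+1}-x_k=\Big((-1)^{k+1}(s_k+s_{k+1}),\;-\frac{g_k}{2y_k}\Big),\qquad\mu_{k+1}=\tfrac12 .$$

Since $w_k=g_k/2>0$ and $\|d_k\|>2$, case (b) always applies, and $\sigma_{k+1}=\sigma:=\kappa/2$. All iterates are infeasible, so $\pi_k=0$ throughout. Moreover $f(x_k)=0$ and $g_{k+1}=g_k^2/(4y_k^2)\le(1-c_1)g_k$. Hence

$$\Delta_1(1)=\sigma(g_{k+1}-g_k)\le-c_1\sigma g_k\le-c_1\phi_1,\qquad \Delta_2(1)=\tfrac\sigma2(g_{k+1}^2-g_k^2)<0 .$$

Every unit step is therefore accepted. The iterates are bounded, and their accumulation points are $(1,1)$ and $(-1,1)$. Neither is a Kuhn-Tucker point. $\square$

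In this example the penalty parameter is constant from $k=1$ on and $\Phi_2$ has compact level sets, so adding these hypotheses does not rescue the theorem. Nor does the plus sign in $\phi_1$. With that sign $\phi_1\le2\sigma g_k$, and for $c_1<1/2$, as in [1, Algorithm 1], it suffices to take $g_0\le1-2c_1$.

The example contradicts [1, Lemma 5.11]: strict decrease of $\Phi_2$ does not force $d_k\to0$. Test (3) does not compensate, because $\phi_1$ can tend to zero while $d_k$ does not.

**Example 4.2 (The line search need not terminate).** Take $f=x^2/2-x$, $g=x$, $B_0=4$, $\lambda_0=1$ and $x_0=s$, where

$$0<s\le\min\{\epsilon_d,\sqrt{\epsilon_g},1/(2+\sigma_0)\}.$$

Then $d_0=-s$, $\mu_1=1+3s$ and $w_0>0$, so case (c) selects $t=3$. We find

$$\phi_3=s^2(2-3s)>0,\qquad E(z_0+\alpha\,\delta z_0)=s\big(1+2\alpha,\;(1-\alpha)(1+3\alpha s)\big).$$

Thus $2\Delta_3(\alpha)\ge s^2(2\alpha+5\alpha^2)>0$, and (3) rejects every $\alpha\in(0,1]$. So does (4), because $\pi_0=0$ and $\Phi_2=(1+\sigma_0)x^2/2-x$ is strictly decreasing on $[0,s]$. $\square$

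### 4.3 The Amended Line Search

Example 4.2 shows that both the safeguard (4) and the test for $t=3$ must change, since each alone can reject all steps. We change nothing else.

Fix $c,\alpha_{\min}\in(0,1)$ and numbers $\eta_k\ge0$ with $\sum_k\eta_k<\infty$. The choice $\eta_k=0$ is allowed. Let

$$\rho_k=\max_{0\le j\le k}\big\lceil\|\mu_{j+1}\|_1\big\rceil .$$

The **amended line search** differs from the original in two ways.

**(i)** The safeguard (4) is replaced by

$$\Phi_1(x_k+\alpha d_k;\rho_k)-\Phi_1(x_k;\rho_k)\le-c\,\alpha q_k+\eta_k. \tag{5}$$

**(ii)** When $t=3$, test (3) is waived for $\alpha\le\alpha_{\min}$.

## 5 Global Convergence

Assumptions A1, A3, A4 and B1 are in force throughout this section. The two lemmas hold for either line search. In their proofs, $x,d,q,w,v,\rho,\pi,\pi'$ carry the index $k$, while $\mu,\sigma$ carry the index $k+1$.

### 5.1 Two Estimates

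**Lemma 5.1 (Bounds)** *If $\{x_k\}$ is bounded, then so are $\{d_k\}$, $\{\mu_{k+1}\}$, $\{\rho_k\}$, $\{\sigma_k\}$ and $\{\pi_k'\}$.*

**Proof:** By compactness, it suffices to bound $(d,\mu)$ along any subsequence on which $(x_k,B_k)$ converges. Consider (QPS) at the limit. By A4, some direction strictly decreases all constraints binding at its solution. A short move in that direction gives a point $p$ that satisfies all its constraints strictly. Hence, for some $\varepsilon>0$ and all large $k$ in the subsequence, each component of $g(x)+\nabla g(x)^Tp$ is at most $-\varepsilon$.

By (1a) and (1c), $d$ minimizes the convex Lagrangian of (QPS) with multiplier $\mu$, and the minimum is $Q_k(d)$. Comparison with $p$ gives

$$\tfrac{\beta_1}2\|d\|^2-\|\nabla f(x)\|\,\|d\|+\varepsilon\|\mu\|_1\le Q_k(d)+\varepsilon\|\mu\|_1\le Q_k(p).$$

The right side is bounded, so $d$ and $\mu$ are bounded. Hence so are $\rho$ and $w$.

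When the penalty parameter changes, its new value is $\kappa\|\mu\|_1$ in case (b), and at most $r_k+\delta\le w/\epsilon_g+\delta$ in case (d). So it is bounded too. Finally, each component of $\pi'$ is zero or has the form $-\sigma_jg^i(x_l)$. $\square$

**Lemma 5.2 (Short steps pass)** *For every $M$ there is $\bar\alpha\in(0,1]$ with the following property. At any iteration where $\|x_k\|$, $\|d_k\|$, $\rho_k$, $\sigma_{k+1}$ and $\|\pi_k'\|$ are at most $M$, every $\alpha\in(0,\bar\alpha]$ satisfies (5), and also (3) if $t\ne3$. Moreover, $\phi_2\ge q_k$ whenever $t=2$.*

**Proof:** Let $\alpha\in(0,1]$. On the ball of radius $2M$ about the origin, the gradients $\nabla f$, $\nabla g^i$ and

$$\nabla_x\Phi_2(\cdot,\pi';\sigma)=\nabla f+\nabla g\,[\sigma g+\pi']^+$$

have Lipschitz constants bounded in terms of $M$. By B1, the first order Taylor expansions of these functions along $\alpha d$ therefore have errors at most $L\alpha^2q$, for some $L=L(M)>0$. Set

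$$C=(1+M)L,\qquad\bar\alpha=\min\{1,\;(1-c)/C,\;(1-c_2)/C\}.$$

The definition of $w$ and (1b) give

$$f(x+\alpha d)\le f(x)+\alpha(w-q)+L\alpha^2q,\qquad P(x+\alpha d)\le(1-\alpha)P(x)+L\alpha^2q .$$

So, for every weight $s$ with $\|\mu\|_1\le s\le M$,

$$\Phi_1(x+\alpha d;s)-\Phi_1(x;s)\le-\alpha\big(sP(x)-w\big)-\alpha(1-C\alpha)q, \tag{6}$$

and $sP(x)-w\ge0$ by (2). Now let $\alpha\le\bar\alpha$. Taking $s=\rho$ in (6) proves (5). If $t=1$, taking $s=\sigma$ proves (3).

If $t=2$, cases (a) and (d) both ensure $w\le\sigma v^2+\langle[g(x)]^+,\pi\rangle$. The $i$th component of $[\sigma g(x)+\pi']^+$ is $\sigma g^i(x)+\pi^i$ if $g^i(x)>0$, and zero otherwise. Thus (1b) yields

$$\phi_2\ge q-w+\big\langle g(x),[\sigma g(x)+\pi']^+\big\rangle=q-w+\sigma v^2+\langle[g(x)]^+,\pi\rangle\ge q .$$

Since a reset cannot increase $\Phi_2$,

$$\Delta_2(\alpha)\le-\alpha\phi_2+L\alpha^2q\le-\alpha(1-C\alpha)\phi_2\le-\alpha c_2\phi_2 .\qquad\square$$

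### 5.2 Overall Algorithm

**Theorem 5.1 (Algorithm convergence)** *Assume A1, A3, A4 and B1 as specified in Section 2, and run Algorithm 1 with the amended line search. Then every line search terminates, and the following hold.*

1. *Either the algorithm stops at a Kuhn-Tucker point of (ICP), or its iterates have a subsequence all of whose accumulation points are Kuhn-Tucker points. If $\{x_k\}$ is infinite and bounded, then $\sum_k\|d_k\|^2<\infty$ and the whole sequence has this property.*

2. *Let $\{x_k\}$ be bounded and let $x_k\to x_*$ along an infinite index set $\mathcal K$. Then $\mu_k$ converges along $\mathcal K$ to the unique multiplier $\mu_*$ at $x_*$, and for large $k\in\mathcal K$*

$$\{i:\mu_*^i>0\}\subseteq\{i:\mu_k^i>0\}\subseteq\{i:g^i(x_*)=0\}. \tag{7}$$

*In particular, under strict complementarity at $x_*$, the positive components of $\mu_k$ identify exactly the active constraints for large $k\in\mathcal K$.*

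**Proof:** Lemma 5.2, applied to a single iteration, and amendment (ii) show that each line search terminates. If the algorithm stops, then $d_k=0$ and $x_k$ is a Kuhn-Tucker point. If $\{x_k\}$ is unbounded, a subsequence with $\|x_k\|\to\infty$ has no accumulation points and satisfies part 1 vacuously. So let $\{x_k\}$ be infinite and bounded.

By the two lemmas, one $\bar\alpha$ serves all iterations. Therefore $\alpha_k\ge a:=\theta\min\{\bar\alpha,\alpha_{\min}\}$ for every $k$. The integers $\rho_k$ are nondecreasing and bounded, so $\rho_k=\rho_*$ from some $k_0$ on. For $k\ge k_0$, (5) and B1 give

$$c\,a\,\beta_1\|d_k\|^2\le\Phi_1(x_k;\rho_*)-\Phi_1(x_{k+1};\rho_*)+\eta_k .$$

The values $\Phi_1(x_k;\rho_*)$ are bounded, so summing gives $\sum_k\|d_k\|^2<\infty$.

Now let $x_k\to x_*$ along $\mathcal K$. Since $d_{k-1}\to0$, also $x_{k-1}\to x_*$ along $\mathcal K$. Let $\mu_*$ be any accumulation point of the bounded sequence $\{\mu_k\}_{k\in\mathcal K}$. Passing to the limit in (1a)–(1c) at iteration $k-1$ shows that $(x_*,\mu_*)$ is a Kuhn-Tucker pair. This proves part 1.

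It follows that $d=0$ solves (QPS) at $x_*$ for any accumulation point of the matrices $B_k$. By A4, the gradients of the constraints active at $x_*$ are independent. Thus $\mu_*$ is unique and $\mu_k\to\mu_*$ along $\mathcal K$, which gives the first inclusion in (7). If $g^i(x_*)<0$, the $i$th inequality of (1b) at iteration $k-1$ is strict for large $k\in\mathcal K$. Then $\mu_k^i=0$ by (1c), which gives the second inclusion. Strict complementarity at $x_*$ says that the outer sets in (7) coincide. $\square$

**Remark 5.1 (Bounded iterates).** The statement of [1, Theorem 5.2] does not assert that accumulation points exist. Its proof obtains them by assuming a compact level set of $\Phi_2$. The counterpart here concerns $\Phi_1$. If the multipliers are bounded, then $\rho_k=\rho_*$ for $k\ge k_0$, and (5) confines these iterates to

$$\Big\{x:\Phi_1(x;\rho_*)\le\Phi_1(x_{k_0};\rho_*)+\sum_k\eta_k\Big\}.$$

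Compactness of this set then excludes the unbounded case.

**Remark 5.2 (Active constraints).** The proof in [1] takes "prediction" to mean the second inclusion in (7), and assumes strict complementarity in the subproblems. We obtain that inclusion without the assumption.

Equality does not follow from strict complementarity at the iterates alone. For $f=x^2/2$, $g=x$, $B_k=2$ and $x_0=-1$, every subproblem has a slack constraint and a zero multiplier. Yet $x_k\to0$, where the constraint is active.

**Remark 5.3 (The tolerance $\eta_k$).** By (6), the safeguard (5) accepts every $\alpha\in(0,1]$ once $Cq_k\le\eta_k$. With $\eta_k=(k+1)^{-2}$, it is therefore eventually inactive on any run in which $\|d_k\|$ decays at least geometrically. We make no claim that the tests (3) accept unit steps.

### 5.3 The Original Line Search

The same lemmas recover part of the theorem with no amendment.

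**Proposition 5.1** *Assume A1, A3, A4 and B1. Suppose that the original line search generates a bounded infinite sequence, that $\sigma_k=\sigma_*$ for large $k$, and that the set $\mathcal T$ of iterations with $t=2$ is infinite. Then every accumulation point of $\{x_{k+1}\}_{k\in\mathcal T}$ is a Kuhn-Tucker point, and part 2 of Theorem 5.1 holds along each convergent subsequence of it.*

**Proof:** For $k\in\mathcal T$ we have $\phi_2\ge q_k>0$, so (3) implies (4). The two lemmas then give $\alpha_k\ge\theta\bar\alpha$ on $\mathcal T$.

The numbers $\Phi_2(x_k,\pi_k;\sigma_*)$ are at least $f(x_k)$, hence bounded below. They eventually decrease, by (4) and because a reset cannot increase $\Phi_2$. For large $k\in\mathcal T$, the decrease is at least $c_2\theta\bar\alpha\beta_1\|d_k\|^2$. Hence $d_k\to0$ along $\mathcal T$.

The last two paragraphs of the proof of Theorem 5.1 now apply, since the only property of the line search they use is that $d_{k-1}\to0$ along $\mathcal K$. $\square$

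Example 4.1 satisfies every hypothesis of this proposition except that $\mathcal T$ is infinite, so that hypothesis cannot be dropped.

## 6 Conclusions

Strict decrease of the $l_2$ penalty does not make the switching method of [1] globally convergent, and the original line search may reject every step. Both defects disappear if progress is monitored by an $l_\infty$ penalty with its own weight and the residual test is waived for very short steps. Under the assumptions of Section 2, convergence then follows from a bound on the subproblem solutions, a Taylor estimate and a telescoping sum. We have not studied the local rate or the numerical performance of the amended method.
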